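\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\hU}{\widehat U}
\newcommand{\hG}{\widehat G}

\title{On the Sharp Accuracy of Sample Reuse for the\\ Expected Information Gain and Its Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bayesian experimental design, the expected information gain (EIG) and its gradient can be estimated from $M$ simulations by reusing one batch of prior samples. Ao and Li proved that the resulting EIG estimator has mean squared error $O(1/M)$ if the likelihood is bounded above and away from zero. We show that this rate holds if and only if $\PP(W>t)=O(t^{-1/2})$, where $W$ is the posterior-to-prior density ratio at the parameter that generated the data. For their gradient estimator BEEG-AP, we prove under moment conditions on the derivatives that the variance is $O(1/M)$, however large the EIG is. Above an explicit tail threshold, BEEG-AP is asymptotically equivalent to an oracle that computes all posterior expectations exactly. In the same range, we remove its bias completely at expected simulation cost $(1+o(1))M$, without increasing the asymptotic variance. The importance weights may have infinite variance. Finally, we show that the convergence exponent of BEEG-AP is minimax optimal among all adaptive algorithms, so the threshold cannot be lowered.
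\end{abstract}

\section{Introduction}
Bayesian experimental design (BED) selects an experiment by maximizing the information that its outcome is expected to carry about unknown parameters. When the forward model is expensive, the practical limit on BED is the number of simulations needed to evaluate and differentiate this expected information gain (EIG). Sample reuse is a simple way to save simulations: a single batch of $M$ prior draws both generates the synthetic observations and approximates their marginal density.

Ao and Li \cite{AL} expressed the EIG gradient as a posterior expectation and derived two estimators from this expression. The first, UEEG-MCMC, would be unbiased if its posterior draws were exact. The second, BEEG-AP, is the gradient of the sample-reuse nested Monte Carlo estimator (srNMC). Their convergence theorem \cite[Theorem 3]{AL} gives srNMC a mean squared error (MSE) of $O(1/M)$ when the likelihood lies between two positive constants. A density that is positive on all of $\R^n$ has no such lower bound, so Gaussian noise is excluded. The theorem also gives no error bound for the gradient, which is the quantity an optimizer uses.

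In this paper, we replace their hypothesis by a necessary and sufficient one and identify the leading constant (Theorem~\ref{thm:value}). We then extend the result to the gradient, with nonasymptotic bounds and numerical constants (Theorem~\ref{thm:grad}). These bounds lead to an exactly unbiased gradient estimator that needs only prior samples (Theorem~\ref{thm:unb}). A lower bound shows that no algorithm has a better worst-case exponent under the same assumptions (Theorem~\ref{thm:lower}). The upper bounds rest on one observation: the error caused by replacing the prior with the batch has no linear term, and what remains is stable under the deletion of a sample, even when the importance weights are heavy-tailed.

\subsection{Related Work}
Sample reuse for the EIG was proposed by Huan and Marzouk \cite{HM}. The estimator coincides with InfoNCE with a known conditional density \cite{Poole}. For additive Gaussian noise, Goldfeld et al.\ \cite{GGNP} obtained the parametric rate for the entropy of a smoothed empirical measure with sub-Gaussian inputs. Chen et al.\ \cite{CHHS} developed this approach for BED with sub-Gaussian priors and Lipschitz forward maps, and obtained faster quasi-Monte Carlo rates under further smoothness. Meyer et al.\ \cite{MDH} study reuse strategies for a risk-aware criterion and give one-sided bias and variance bounds. Zhang et al.\ \cite{ZFLW} analyze sample recycling for portfolio risk. Theorem~\ref{thm:value} applies to every likelihood and includes a converse.

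For gradients, the closest result is that of Goda et al.\ \cite[Theorem 3.1]{Goda}. Their unbiased multilevel estimator has finite variance and expected cost if the log-likelihood gradient is uniformly bounded and the importance weights have a moment of order greater than two. For prior proposals, and with cost counted in simulations, Theorem~\ref{thm:unb} lowers this order to $3/2$ when the derivatives are bounded. It also admits unbounded derivatives and attains the oracle variance. Related lines of work include learned scores for EIG gradients \cite{PKR} and unbiased importance sampling for a single target with unbounded weights \cite{DJKW}.

Several of our tools are borrowed. The upper bound on the bias in Theorem~\ref{thm:value}(1) is the classical channel resolvability bound \cite{Hay}. Truncation of importance weights is used as in \cite{CD}. Variance bounds by single-sample perturbation are familiar for the plug-in entropy of a discrete law \cite{AK}. Debiasing by a random level with two half-samples comes from \cite{RG,BG,Goda}, and moment matching is a standard route to lower bounds for functionals \cite{WY}.

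\section{Preliminary Knowledge}
\subsection{Problem Formulation}
Let $\lambda\in\R^d$ be the design. A parameter $\theta\sim\pi$ and an independent noise $\epsilon$ produce the observation $Y=g(\theta,\epsilon,\lambda)\in\R^n$. Its likelihood is $l(y|\theta,\lambda)$ and its marginal density is $p(y|\lambda)$. We usually suppress $\lambda$. Put
\[
w(y,\theta)=\frac{l(y|\theta)}{p(y)},\qquad W=w(Y,\theta),\qquad U=\E\log W .
\]
We assume throughout that the EIG $U$ is finite. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, $\|X\|_k$ is the $L^k$ norm of $|X|$, and $\sd(X)=\|X-\E X\|_2$.

Our bounds depend on the weights mainly through
\[
\tau_M=\E\min\{1,W/M\}=\frac1M\int_0^M\PP(W>t)\,dt ,
\]
which tends to zero in every model. To obtain rates we use, for some $\alpha\in(0,1)$, the tail condition
\begin{equation}\label{eq:tail}
\PP(W>t)\le Bt^{-\alpha}\quad\text{for all }t>0 .
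\end{equation}
It gives $\tau_M\le BM^{-\alpha}/(1-\alpha)$. It holds if $\E W^\alpha<\infty$, that is, if the weight $w(Y,\theta')$ of an independent prior draw $\theta'$ has a moment of order $1+\alpha$. These weights have finite variance only when $\E W<\infty$.

Let $(\theta_i,\epsilon_i)$, $i=1,\dots,M$, be independent copies of $(\theta,\epsilon)$, with observations $Y_i$ and $M\ge2$. The srNMC estimator and its oracle version are
\[
\hU_M=\frac1M\sum_{i=1}^M\log\frac{l(Y_i|\theta_i)}{\frac1M\sum_{j=1}^M l(Y_i|\theta_j)},
\qquad
U_M^*=\frac1M\sum_{i=1}^M\log w(Y_i,\theta_i).
\]
BEEG-AP is $\hG_M=\nabla_\lambda\hU_M$, where the derivative also acts on $Y_i=g(\theta_i,\epsilon_i,\lambda)$. Its oracle version is $G_M^*=\nabla_\lambda U_M^*$.

\subsection{Simulation Cost}
We use the cost model of \cite{AL}. One simulation evaluates the forward model, with its design derivative, at one parameter value. Observations and likelihood evaluations at that parameter value are then free. Thus $\hU_M$ and $\hG_M$ cost $M$ simulations, although they involve $M^2$ likelihood evaluations.

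\section{Posterior Expected Representations of the Estimation Error}
In this section, we compute the difference between each estimator and its oracle. Write
\[
u(y,\theta)=\nabla_\lambda\log l(y|\theta,\lambda),\qquad
s(y,\theta)=\nabla_y\log l(y|\theta,\lambda),\qquad
v=\partial_\lambda g(\theta,\epsilon,\lambda)\in\R^{n\times d},
\]
where $y$ is held fixed in $u$. Norms of functions of $(y,\theta)$ refer to the joint law of $(Y,\theta)$. The following assumption is needed only for gradients.

\begin{assumption}\label{ass}
There is an open ball $\Lambda$ around the design with the following properties.
\begin{enumerate}
\item The map $g$ is $C^1$ in $\lambda$, and $l$ is positive and $C^1$ in $(y,\lambda)\in\R^n\times\Lambda$. The supremum of $l+|\nabla_{(y,\lambda)}l|$ over any compact subset of $\R^n\times\Lambda$ is $\pi$-integrable.
\item For some $a,c\in[2,\infty]$ with $\kappa:=1/a+1/c\le1/2$, the norms $\|v\|_a$, $\|s\|_c$ and $\|u\|_{1/\kappa}$ are bounded on $\Lambda$.
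\end{enumerate}
We set $L=\|u\|_{1/\kappa}+\|v\|_a\|s\|_c$, evaluated at the given design.
\end{assumption}

For a function $b(y,\theta)$, let $\tilde b(y,\theta)=b(y,\theta)-\E[b(Y,\theta)\mid Y=y]$ be its posterior-centered version. Let $z(y,\theta)=\E[v\mid Y=y,\theta]$ and $v_0(y)=\E[v\mid Y=y]$, so that $z=v_0+\tilde z$.

\begin{lemma}\label{lem:rep}
Under Assumption~\ref{ass}, the vector $\xi:=\nabla_\lambda\log W$ equals $\tilde u(Y,\theta)+v^\top\tilde s(Y,\theta)$, and $\E\xi=\nabla U$. Moreover,
\begin{equation}\label{eq:cancel}
\int l(y|\theta)\big[\tilde u(y,\theta)+v_0(y)^\top\tilde s(y,\theta)\big]\,dy=0\quad\text{for $\pi$-almost every }\theta .
\end{equation}
\end{lemma}

The identity $\E\xi=\nabla U$ is \cite[Corollary 1]{AL}. In particular, $G_M^*$ is what UEEG-MCMC would return with infinitely many exact posterior draws per observation. Identity \eqref{eq:cancel} is the additional fact that removes the linear error term.

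To see this, let $\Theta=(\theta_1,\dots,\theta_M)$ and define the following functions of $y$:
\[
w_j=w(y,\theta_j),\qquad r=\frac1M\sum_{j}w_j,\qquad \omega_j=\frac{w_j}{Mr},\qquad \hat b=\sum_j\omega_j\,\tilde b(y,\theta_j).
\]
Thus $\hat b$ is the error in the posterior mean of $b$ when the prior is replaced by the batch.

\begin{lemma}\label{lem:err}
Let $\Phi(x)=x\log x-x+1$. Then
\begin{equation}\label{eq:errU}
U_M^*-\hU_M=\frac1M\sum_i\log r(Y_i),\qquad \E[U_M^*-\hU_M\mid\Theta]=\int p\,\Phi(r)\,dy .
\end{equation}
Under Assumption~\ref{ass},
\begin{equation}\label{eq:errG}
G_M^*-\hG_M=\frac1M\sum_i\big[\hat u(Y_i)+v_i^\top\hat s(Y_i)\big],\qquad
\E[G_M^*-\hG_M\mid\Theta]=\int p\,r\,\hat z^\top\hat s\,dy .
\end{equation}
\end{lemma}

Both conditional means are of second order in the errors $r-1$, $\hat z$ and $\hat s$.

\section{Estimating the EIG and Its Gradient}
We now state the main results. All proofs are in the Appendix.

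\subsection{The Exact Condition for the Rate of srNMC}
Let $\beta_M=U-\E\hU_M$, $V=\operatorname{Var}(\log W)$ and $\rho_M=\|\log(1+W/M)\|_2$.

\begin{theorem}\label{thm:value}
In every model with $U<\infty$, the following statements hold.
\begin{enumerate}
\item $e^{-1}\PP(W\ge eM)\le\beta_M\le\E\log(1+W/M)$.
\item If $V<\infty$, then
\[
\sd(\hU_M-U_M^*)\le\frac{2\rho_M+8\sqrt{\tau_M}}{\sqrt M},
\qquad
\E(\hU_M-U)^2=\beta_M^2+\frac{V+o(1)}{M}.
\]
\item $\E(\hU_M-U)^2=O(1/M)$ if and only if $\PP(W>t)=O(t^{-1/2})$ as $t\to\infty$.
\item $M\,\E(\hU_M-U)^2\to V<\infty$ if and only if $\PP(W>t)=o(t^{-1/2})$. In this case $\sqrt M(\hU_M-U)\Rightarrow\mathcal N(0,V)$.
\end{enumerate}
\end{theorem}

The hypothesis of \cite[Theorem 3]{AL} forces $W$ to be bounded, so that theorem is contained in part 3. The conclusion is stronger even in that case. Since $\log(1+x)\le\min\{x,\sqrt x\}$ and $\E W\ge1$, parts 1 and 2 give $\|\hU_M-U_M^*\|_2\le 11\,\E W/M$, which is negligible on the Monte Carlo scale $M^{-1/2}$.

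\subsection{Biased Estimation of the Gradient}
The next theorem is our main result. Let $\Sigma=\operatorname{Cov}(\xi)$. Under \eqref{eq:tail}, put
\[
\gamma=\alpha(1-\kappa).
\]

\begin{theorem}\label{thm:grad}
Under Assumption~\ref{ass}, for every $M\ge2$,
\begin{equation}\label{eq:bv}
|\E\hG_M-\nabla U|\le64L\,\tau_M^{1-\kappa},\qquad
\sd(\hG_M-G_M^*)\le\frac{130L\,\tau_M^{1/2-\kappa}}{\sqrt M},
\end{equation}
and
\begin{equation}\label{eq:oracle}
\|\hG_M-G_M^*\|_2\le200L\,\tau_M^{1-\kappa}.
\end{equation}
Consequently:
\begin{enumerate}
\item $\hG_M\to\nabla U$ in $L^2$ and $\sd(\hG_M)\le132L/\sqrt M$. If $\kappa<1/2$, then $M\operatorname{Cov}(\hG_M)\to\Sigma$.
\item Under \eqref{eq:tail}, $\|\hG_M-\nabla U\|_2\le CL\,M^{-\min\{\gamma,1/2\}}$, where $C$ depends only on $\alpha$ and $B$.
\item If \eqref{eq:tail} holds with $\gamma>1/2$, then $M\,\E|\hG_M-\nabla U|^2\to\operatorname{tr}\Sigma$ and $\sqrt M(\hG_M-\nabla U)\Rightarrow\mathcal N(0,\Sigma)$.
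\end{enumerate}
\end{theorem}

Part 1 places no condition on the weights. For a given $L$, the failure of BEEG-AP at large EIG observed in \cite{AL} can therefore come only from its bias.

\subsection{Unbiased Estimation of the Gradient}
Bound \eqref{eq:oracle} allows us to remove this bias. For $k\ge1$, take a batch of $2^kM$ samples. Let $\Delta_k$ be BEEG-AP on the whole batch minus the average of BEEG-AP on its two halves. Independently of the samples, draw a level $J\in\{0,1,\dots\}$ with
\[
\PP(J=k)=q_k:=\frac{2^{-k}}{k(k+1)\log(eM)}\quad(k\ge1),
\]
and the remaining mass at $0$. Simulate $2^JM$ samples, compute $\hG_M$ from the first $M$ of them, and return
\[
\hG_M^{\rm unb}=\begin{cases}\hG_M,&J=0,\\ \hG_M+\Delta_J/q_J,&J\ge1.\end{cases}
\]
In \cite{Goda}, a higher level has more inner samples for one observation. Here the number of observations grows with the level too, at no extra simulation cost. The construction does not require knowledge of $\alpha$, $\kappa$, $B$ or $L$.

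\begin{theorem}\label{thm:unb}
Suppose that Assumption~\ref{ass} and \eqref{eq:tail} hold with $\gamma>1/2$. For every $M\ge2$, we have $\E\hG_M^{\rm unb}=\nabla U$, the expected simulation cost is at most $M(1+1/\log(eM))$, and
\[
\|\hG_M^{\rm unb}-G_M^*\|_2\le CL\,M^{-\gamma}\sqrt{\log(eM)},
\]
where $C$ depends only on $\alpha,\kappa,B$. In particular, the variance is finite and $M\operatorname{Cov}(\hG_M^{\rm unb})\to\Sigma$.
\end{theorem}

The cost model matters here. The expected number of likelihood evaluations of $\hG_M^{\rm unb}$ is infinite, whereas it is finite for the estimator of \cite{Goda} under their assumptions.

\subsection{A Lower Bound for All Algorithms}
Fix $\alpha\in(0,1)$ and $a,c$ as in Assumption~\ref{ass}. Let $\varphi$ be the standard normal density if $c<\infty$, and the standard logistic density if $c=\infty$. Put $\psi=(\log\varphi)'$. Consider the scalar models
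\[
Y=f_0(\theta)+\lambda f_1(\theta)+\sigma(\theta)\epsilon,\qquad\theta\sim\mathrm{Unif}[0,1],\quad\epsilon\sim\varphi,
\]
where $f_0$, $f_1$ and $\sigma>0$ are step functions. They all satisfy Assumption~\ref{ass}. Let $\mathcal C$ consist of those that, at $\lambda=0$, satisfy \eqref{eq:tail} with $B=32$ and have $L\le4\|\psi(\epsilon)\|_c$. A simulation at $\theta$ reveals $f_0(\theta)$, $f_1(\theta)$ and $\sigma(\theta)$.

\begin{theorem}\label{thm:lower}
Let $\eta>0$ and let $M$ be sufficiently large. For every randomized algorithm that makes at most $M$ adaptively chosen simulations, there is a model in $\mathcal C$ on which its output $G$ satisfies
\[
\PP\big(|G-U'(0)|\ge M^{-\min\{\gamma,1/2\}-\eta}\big)\ge1/3 .
\]
If $\gamma<1/2$, no estimator that is unbiased on $\mathcal C$ has both its variance and its expected simulation cost uniformly bounded on $\mathcal C$.
\end{theorem}

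Thus the exponent in Theorem~\ref{thm:grad}(2) is minimax optimal for every $(\alpha,a,c)$, including among methods based on MCMC. Our assumptions involve no smoothness in $\theta$. Faster rates under such smoothness, like those of \cite{CHHS}, are not ruled out.

\section{Examples}
We check the conditions analytically in two families of models.

\subsection{Additive Gaussian Noise}
\begin{corollary}\label{cor}
Let $Y=f(\theta,\lambda)+\sigma\epsilon$ with $\sigma>0$ fixed and $\epsilon\sim\mathcal N(0,I_n)$. If $\E|f|^m<\infty$ for some $m>n$, then $M\,\E(\hU_M-U)^2\to V<\infty$. Suppose in addition that $f$ is $C^1$ in $\lambda$, that $\sup_\Lambda|\partial_\lambda f|\in L^a(\pi)$ for some $a>2$, and that
\[
\Big(1-\frac1a\Big)\frac{m}{m+n}>\frac12 .
\]
Then the conclusions of Theorem~\ref{thm:grad}(3) and Theorem~\ref{thm:unb} hold.
\end{corollary}

This covers, at every noise level, the linear regression model of \cite{AL} and their algebraic model at the designs where it is differentiable.

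\subsection{A Heavy-Tailed Prior}
Let $Y=\lambda\theta+\epsilon$ with $\lambda>0$, standard normal noise, and a Student prior with $\nu$ degrees of freedom. Then $p(y)\asymp(1+|y|)^{-\nu-1}$. Hence $W\lesssim(1+|Y|)^{\nu+1}$, with a matching lower bound on $\{|\epsilon|\le1\}$, and so $\PP(W>t)\asymp t^{-\nu/(\nu+1)}$. The weights have infinite variance for every $\nu$. Nevertheless, srNMC has MSE $O(1/M)$ exactly when $\nu\ge1$, and it attains the oracle constant exactly when $\nu>1$. Taking $a$ and $m$ close to $\nu$ in Corollary~\ref{cor} shows that both gradient estimators attain the oracle error when $\nu>3$.

\section{Conclusion}
The $O(1/M)$ rate of srNMC is equivalent to a tail bound of exponent $1/2$ on $W$. For the gradient, the optimal root mean squared error exponent is $\min\{\alpha(1-\kappa),1/2\}$, and BEEG-AP attains it. Above the threshold, prior samples suffice for exact unbiasedness with the asymptotic variance of exact posterior integration. We have not determined the subpolynomial factors in the minimax risk, whether unbiased estimation is possible at $\gamma=1/2$, or the best trade-off between simulations and likelihood evaluations.

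\appendix
\numberwithin{equation}{section}
\section{Proofs of Results}
We write $\tau=\tau_M$ and $\tilde b_j=\tilde b(y,\theta_j)$. Outside integrals over $y$, the functions $w_j,r,\omega_j,\tilde b_j,\hat b$ are evaluated at $Y_1$ unless another argument is shown.

Let $\PP_0$ be the law under which $Y_1\sim p$ is independent of $\Theta\sim\pi^{\otimes M}$. The actual law of $(Y_1,\Theta)$ has density $w_1$ with respect to $\PP_0$. If $F$ is symmetric in $\theta_1,\dots,\theta_M$, and nonnegative or integrable, averaging over the indices gives
\begin{equation}\label{eq:sym}
\E F(Y_1,\Theta)=\E_0[rF]=\E\int p\,r\,F\,dy .
\end{equation}
In particular, for $h\ge0$,
\begin{equation}\label{eq:marg}
\E\sum_j\omega_jh(Y_1,\theta_j)=\E h(Y,\theta).
\end{equation}
Put $b^\sharp=(\sum_j\omega_j|\tilde b_j|^2)^{1/2}$. Jensen's inequality and \eqref{eq:marg} imply
\begin{equation}\label{eq:contr}
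\|\hat b\|_m\le\|b^\sharp\|_m\le\|\tilde b\|_m\le2\|b\|_m\qquad(2\le m\le\infty).
\end{equation}
Since $\E[1/W]=\PP_0(w_1>0)\le1$, Jensen's inequality also gives
\begin{equation}\label{eq:taulow}
\tau\ge\E\frac1{1+M/W}\ge\frac1{1+M}\ge\frac1{2M}.
\end{equation}
We use the Efron--Stein inequality \cite[Theorem 3.1]{BLM}, applied coordinatewise, in the following form. If $\Gamma$ is a symmetric square-integrable function of $\Theta$ and $\Gamma'$ is any function of $\theta_2,\dots,\theta_M$, then
\begin{equation}\label{eq:ES}
\sd(\Gamma)\le\sqrt M\,\|\Gamma-\Gamma'\|_2 .
\end{equation}

\subsection{The Representations}
\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Let $h(\theta)$ be bounded and measurable. By Assumption~\ref{ass}(1), $\int h\,l\,d\pi$ is $C^1$ in $(y,\lambda)$ and can be differentiated under the integral. Taking $h=1$ gives $\nabla_\lambda\log w=\tilde u$ and $\nabla_y\log w=\tilde s$, and the chain rule gives the formula for $\xi$. For general $h$, the posterior mean $m_h(y,\lambda)=\int h\,w\,d\pi$ satisfies
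\[
\nabla_\lambda m_h=\E[h\tilde u\mid Y=y],\qquad\nabla_ym_h=\E[h\tilde s\mid Y=y].
\]
By H\"older's inequality and Assumption~\ref{ass}(2), the random functions $\lambda\mapsto\log W$ and $\lambda\mapsto m_h(g(\theta,\epsilon,\lambda),\lambda)$ have gradients bounded in $L^2$ on $\Lambda$. Their difference quotients are averages of these gradients, hence uniformly integrable. We may therefore differentiate their expectations under the expectation sign.

The first function gives $\nabla U=\E\xi$. The second has expectation $\E h(\theta)$, which does not depend on $\lambda$. Thus
\[
0=\E[\nabla_\lambda m_h+v^\top\nabla_ym_h]
=\E[\nabla_\lambda m_h+v_0^\top\nabla_ym_h]
=\E\big[h(\theta)(\tilde u+v_0^\top\tilde s)\big].
\]
Since $h$ is arbitrary, \eqref{eq:cancel} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:err}]
The first identity in \eqref{eq:errU} follows from the definitions. Given $\Theta$, the observation $Y_i$ has density $pw_i$. The average of these densities is $pr$, and $\int p(r-1)\,dy=0$. This proves the second identity.

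Since $\nabla_\lambda\log r=\hat u$ and $\nabla_y\log r=\hat s$, differentiation gives the first identity in \eqref{eq:errG}. Its terms are in $L^2$ by \eqref{eq:contr} and H\"older's inequality. Its conditional mean is
\[
\frac1M\sum_i\int pw_i\big[\hat u+(v_0+\tilde z_i)^\top\hat s\big]dy
=\int pr\,(\hat u+v_0^\top\hat s)\,dy+\int pr\,\hat z^\top\hat s\,dy .
\]
The first integral on the right equals $\frac1M\sum_j\int l(y|\theta_j)(\tilde u_j+v_0^\top\tilde s_j)\,dy$, which vanishes by \eqref{eq:cancel}.
\end{proof}

\subsection{Importance Sampling Bounds}
\begin{lemma}\label{lem:is}
In every model:
\begin{enumerate}
\item $\PP(r<1/2)\le2\tau$ and $\E\omega_1\le4\tau$.
\item $\|\log r\|_2\le\rho_M+3\sqrt\tau$.
\item If $2\le k\le m\le\infty$ and $b\in L^m$, then $\|\hat b\|_k\le4\|\tilde b\|_m\,\tau^{1/k-1/m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split $r=r_<+r_>$ into the terms with $w_j\le M$ and those with $w_j>M$. Under $\PP_0$ and given $Y_1=y$, the variable $r_<$ has mean $1-\PP(W>M\mid Y=y)$ and variance at most $\E[(W/M)\one_{W\le M}\mid Y=y]$. Hence
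\begin{equation}\label{eq:trunc}
\E_0(r_<-1)^2\le\tau,\qquad\E_0r_>=\PP(W>M)\le\tau .
\end{equation}

(1) By \eqref{eq:sym}, \eqref{eq:trunc} and Chebyshev's inequality, $\PP(r<1/2)\le\frac12\PP_0(r_<<1/2)\le2\tau$. On $\{r\ge1/2\}$ we have $\omega_1\le\min\{1,2w_1/M\}$, whose mean is at most $2\tau$.

(2) Write $\log_\pm$ for the positive and negative parts of the logarithm. The inequality $x\log^2x\le(1-x)^2$ and \eqref{eq:sym} give $\E\log_-^2r\le\E_0(1-r)_+^2\le\tau$. Next, with $r'=r-w_1/M$,
\[
\log_+r\le\log(1+w_1/M)+\log_+r' .
\]
The variable $r'$ has the same law under $\PP$ and $\PP_0$, and
\[
\log_+r'\le\log_+r_<+\log(1+r_>)\le|r_<-1|+\sqrt{r_>}.
\]
So $\|\log_+r'\|_2\le2\sqrt\tau$ by \eqref{eq:trunc}. Adding the three bounds proves the claim.

(3) Split $\hat b=\hat b_<+\hat b_>$ in the same way. By H\"older's inequality,
\[
Q:=\E\big[|\tilde b(Y,\theta)|^2\min\{1,W/M\}\big]\le\|\tilde b\|_m^2\,\tau^{1-2/m}.
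\]
Jensen's inequality and \eqref{eq:marg} give $\E|\hat b_>|^2\le Q$. Let $Z=r\hat b_<=\frac1M\sum_jw_j\tilde b_j\one_{w_j\le M}$. Since $\tilde b$ is centered, the conditional mean of $Z$ under $\PP_0$ is $-\E[\tilde b\one_{W>M}\mid Y=y]$. Its total conditional variance is at most $\E[|\tilde b|^2(W/M)\one_{W\le M}\mid Y=y]$. Thus $\E_0|Z|^2\le Q$, and by \eqref{eq:sym},
\[
\E\big[|\hat b_<|^2\one_{r\ge1/2}\big]=\E_0\big[r^{-1}|Z|^2\one_{r\ge1/2}\big]\le2Q .
\]
Part 1, \eqref{eq:contr} and H\"older's inequality give $\|\hat b\one_{r<1/2}\|_2\le\|\tilde b\|_m(2\tau)^{1/2-1/m}$. Altogether,
\[
\|\hat b\|_2\le(1+2\sqrt2)\|\tilde b\|_m\tau^{1/2-1/m}.
\]
This is the case $k=2$, and the case $k=m$ is \eqref{eq:contr}. The remaining cases follow because $\log\|\hat b\|_k$ is convex in $1/k$.
\end{proof}

\subsection{The Upper Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:value}]
(1) By \eqref{eq:errU}, $\beta_M=\E\log r$. Since $\E[r\mid Y_1,\theta_1]\le1+w_1/M$, Jensen's inequality gives the upper bound. By \eqref{eq:sym}, $\E[1/r]\le1$, so
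\[
\beta_M\ge\E[\log r-1+1/r].
\]
The integrand is nonnegative, and it is at least $1/e$ when $r\ge e$. As $r\ge w_1/M$, the lower bound follows.

(2) Let $R=U_M^*-\hU_M$ and $\Gamma=\E[R\mid\Theta]$. Both are in $L^2$ by Lemma~\ref{lem:is}(2). The summands of $R$ are independent given $\Theta$, so $\|R-\Gamma\|_2\le\|\log r\|_2/\sqrt M$.

Put $\Gamma'=\int p\,\Phi(r-w_1/M)\,dy$, which does not depend on $\theta_1$. Since $\Phi'=\log$, wherever $w_1>0$ we have
\[
\Phi(r)-\Phi(r-w_1/M)=\frac{w_1}M\Big(\log r+\int_0^1\log(1-t\omega_1)\,dt\Big).
\]
The last integral equals $-\sum_{k\ge1}\omega_1^k/(k(k+1))$ and lies in $[-\omega_1,0]$. Therefore
\[
M|\Gamma-\Gamma'|\le\E\big[|\log r|+\omega_1\,\big|\,\Theta\big].
\]
By \eqref{eq:ES} and Lemma~\ref{lem:is},
\[
\sqrt M\,\sd(R)\le2\|\log r\|_2+\|\omega_1\|_2\le2\rho_M+8\sqrt\tau .
\]
The right side tends to zero by dominated convergence. Since $\operatorname{Var}(U_M^*)=V/M$, we get $M\operatorname{Var}(\hU_M)\to V$, which gives the MSE formula.

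(3) and (4). The MSE is at least $\beta_M^2$. If it is $O(1/M)$, part 1 and monotonicity of the tail give $\PP(W>t)=O(t^{-1/2})$. If $M$ times the MSE tends to $V<\infty$, part 2 gives $\beta_M=o(M^{-1/2})$, and the tail is $o(t^{-1/2})$.

Conversely, either tail bound implies $V<\infty$, because also $\PP(W<t)\le t\,\E[1/W]\le t$. By part 1,
\[
\sqrt M\,\beta_M\le\int_0^\infty\frac{\sqrt M\,\PP(W>Mx)}{1+x}\,dx .
\]
The integrand is at most a constant times $x^{-1/2}/(1+x)$. So the integral is bounded in case 3, and it tends to zero in case 4 by dominated convergence. Part 2 now gives both MSE statements. In case 4, $\sqrt M\|R\|_2\to0$, so the central limit theorem for $U_M^*$ transfers to $\hU_M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
Let $R=G_M^*-\hG_M$ and $\Gamma=\E[R\mid\Theta]=\int pr\,\hat z^\top\hat s\,dy$. Put $\vartheta=\tau^{1/2-\kappa}$ and $A=\|\tilde z\|_a\|\tilde s\|_c\le4L$.

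\emph{Step 1: the bias.} By \eqref{eq:sym} and Lemma~\ref{lem:is}(3),
\[
|\E R|=|\E[\hat z^\top\hat s]|\le\|\hat z\|_2\|\hat s\|_2\le16A\tau^{1-\kappa}\le64L\tau^{1-\kappa}.
\]
Since $\E G_M^*=\nabla U$, this is the first bound in \eqref{eq:bv}.

\emph{Step 2: fluctuations given the batch.} Define $k$ by $1/k=1/2-1/a$, so that $2\le k\le c$. The summands of $R$ are independent given $\Theta$. By Lemma~\ref{lem:is}(3),
\[
\sqrt M\,\|R-\Gamma\|_2\le\|\hat u\|_2+\|v\|_a\|\hat s\|_k
\le4\big(\|\tilde u\|_{1/\kappa}+\|v\|_a\|\tilde s\|_c\big)\vartheta\le8L\vartheta .
\]

\emph{Step 3: fluctuations of the batch.} Write $\omega=\omega_1$, which is less than $1$ because $l>0$. Deleting $\theta_1$ replaces $r,\hat z,\hat s$ by
\[
r'=(1-\omega)r,\qquad\hat z'=\frac{\hat z-\omega\tilde z_1}{1-\omega},\qquad\hat s'=\frac{\hat s-\omega\tilde s_1}{1-\omega}.
\]
Let $\Gamma'=\int p\,r'\,(\hat z')^\top\hat s'\,dy$, which does not depend on $\theta_1$. Expanding the product gives $r\hat z^\top\hat s-r'(\hat z')^\top\hat s'=(w_1/M)D$, where
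\begin{equation}\label{eq:D}
D=\frac{\tilde z_1^\top\hat s+\hat z^\top\tilde s_1-\hat z^\top\hat s-\omega\,\tilde z_1^\top\tilde s_1}{1-\omega}
=\tilde z_1^\top\tilde s_1-\frac{(\tilde z_1-\hat z)^\top(\tilde s_1-\hat s)}{1-\omega}.
\end{equation}
Hence $M(\Gamma-\Gamma')=\E[D\mid\Theta]$, and \eqref{eq:ES} gives $\sqrt M\,\sd(\Gamma)\le\|D\|_2$.

On $\{\omega\le1/2\}$ we use the first expression in \eqref{eq:D}. As in Step 2, H\"older's inequality, \eqref{eq:contr} and Lemma~\ref{lem:is}(3) bound each of the first three terms of the numerator by $4A\vartheta$ in $L^2$. For the term $\hat z^\top\tilde s_1$, the roles of $a$ and $c$ are exchanged. For the fourth term, H\"older's inequality and $0\le\omega\le1$ give the bound $A(\E\omega)^{1/2-\kappa}\le2A\vartheta$. Thus
\[
\|D\one_{\omega\le1/2}\|_2\le28A\vartheta .
\]

On $\{\omega>1/2\}$ we use the second expression. By the Cauchy--Schwarz inequality,
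\[
|\tilde z_1-\hat z|=\Big|\sum_{j\ne1}\omega_j(\tilde z_1-\tilde z_j)\Big|\le\sqrt{1-\omega}\,\big(|\tilde z_1|+z^\sharp\big),
\]
and likewise for $s$. The two square roots cancel the denominator, so
\[
|D|\le|\tilde z_1||\tilde s_1|+(|\tilde z_1|+z^\sharp)(|\tilde s_1|+s^\sharp).
\]
By \eqref{eq:contr}, $\|D\|_{1/\kappa}\le5A$. Lemma~\ref{lem:is}(1) gives $\PP(\omega>1/2)\le8\tau$, and hence
\[
\|D\one_{\omega>1/2}\|_2\le5A(8\tau)^{1/2-\kappa}\le15A\vartheta .
\]
The two events are disjoint, so $\|D\|_2\le\sqrt{28^2+15^2}\,A\vartheta\le128L\vartheta$.

\emph{Step 4: conclusion.} The law of total variance gives $\sqrt M\,\sd(R)\le\sqrt{8^2+128^2}\,L\vartheta\le130L\vartheta$, which completes \eqref{eq:bv}. By \eqref{eq:taulow}, $M^{-1/2}\le\sqrt{2\tau}$. Therefore $\|R\|_2\le\sqrt{64^2+2\cdot130^2}\,L\tau^{1-\kappa}$, which implies \eqref{eq:oracle}.

Finally, $G_M^*$ is the average of $M$ independent copies of $\xi$, with $\E\xi=\nabla U$ and $\|\xi\|_2\le2L$. Part 1 follows from \eqref{eq:bv}, $\tau\le1$ and $\tau\to0$. Under \eqref{eq:tail}, bound \eqref{eq:oracle} becomes
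\begin{equation}\label{eq:rate}
\|\hG_M-G_M^*\|_2\le C_0LM^{-\gamma},\qquad C_0=200\big(B/(1-\alpha)\big)^{1-\kappa}.
\end{equation}
This gives part 2. If $\gamma>1/2$, the right side is $o(M^{-1/2})$, which gives part 3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unb}]
The expected cost is $M\,\E2^J\le M(1+\sum_{k\ge1}2^kq_k)=M(1+1/\log(eM))$.

The oracle on a batch is exactly the average of the oracles on its two halves. Subtracting these oracles from the three terms of $\Delta_k$ and using \eqref{eq:rate}, we find $\|\Delta_k\|_2\le2C_0L(2^{k-1}M)^{-\gamma}$. Hence
\[
\E|\hG_M^{\rm unb}-\hG_M|^2=\sum_{k\ge1}\frac{\|\Delta_k\|_2^2}{q_k}
\le16C_0^2L^2M^{-2\gamma}\log(eM)\sum_{k\ge1}k(k+1)2^{-(2\gamma-1)k}.
\]
The series converges because $\gamma>1/2$. Together with \eqref{eq:rate}, this proves the $L^2$ bound and hence the covariance limit. Since $\sum_k\E|\Delta_k|<\infty$, we may sum expectations:
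\[
\E\hG_M^{\rm unb}=\E\hG_M+\sum_{k\ge1}\big(\E\hG_{2^kM}-\E\hG_{2^{k-1}M}\big)=\lim_{k\to\infty}\E\hG_{2^kM}=\nabla U .\qedhere
\]
\end{proof}

\subsection{The Lower Bound}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct two random families of models whose gradients differ but whose simulation outputs are almost indistinguishable. Steps 1--4 prove the bound with exponent $\gamma$, and Step 5 proves it with exponent $1/2$.

\emph{Step 1: two laws with matching moments.} Put $\varphi_0(t)=\varphi(t)$ and $\varphi_1(t)=\varphi(t-1)$. For $0<x<1$, define
\[
F(x)=\int\frac{x(1-x)}{(1-x)\varphi_0+x\varphi_1}\,\varphi_0\varphi_1\,\big[\psi(t-1)-\psi(t)\big]\,dt .
\]
The bracket is positive and bounded for both choices of $\varphi$, so $F$ is finite. For $t\ne1/2$ and even $\ell\ge2$, the $\ell$th derivative in $x$ of the fraction is
\[
-\frac{\ell!\,\varphi_0\varphi_1(\varphi_1-\varphi_0)^{\ell-2}}{((1-x)\varphi_0+x\varphi_1)^{\ell+1}}<0 .
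\]
Thus every $\ell$th finite difference of $F$ is strictly negative. In particular, $F$ is strictly concave.

Fix an even $\ell$ with $\eta\ell>1+\eta$, and let $x_j=1/4+j/(2\ell)$ for $0\le j\le\ell$. Let $\mu_0$ and $\mu_1$ give mass $2^{1-\ell}\binom\ell j$ to the points $x_j$ with even and odd $j$, respectively. These are probability measures, and $\mu_0-\mu_1$ is a multiple of the $\ell$th finite difference. They therefore agree on polynomials of degree less than $\ell$, while $d_\ell:=|\mu_0F-\mu_1F|>0$.

\emph{Step 2: a mixture model and its gradient.} Set $T=M^{1+\eta}$, $\delta=T^{-\alpha}$ and $K=\lceil\delta T\rceil$. Then $K\to\infty$, $T\le K/\delta\le2T$, and $\delta\le1/2$ for large $M$. Given $X\in[1/4,3/4]^K$ and a spacing $H>0$, consider the following types, where $k=1,\dots,K$:
\[
\begin{array}{c|cccc}
\text{type}&\text{mass}&f_0&f_1&\sigma\\\hline
0&1-\delta&0&0&1\\
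(k,0)&\delta(1-X_k)/K&kH&0&\delta^{1/c}\\
(k,1)&\delta X_k/K&kH+\delta^{1/c}&\delta^{-1/a}&\delta^{1/c}
\end{array}
\]
We call $\{(k,0),(k,1)\}$ cluster $k$. Let $m_i,l_i,s_i,v_i$ be the mass, likelihood, score and value of $f_1$ of type $i$, at $\lambda=0$. Since $\E\tilde u=0$, Lemma~\ref{lem:rep} gives
\begin{equation}\label{eq:pairs}
U'(0)=\sum_{i,j}v_i\int\frac{m_il_i\,m_jl_j}{p}\,(s_i-s_j)\,dy .
\end{equation}
Each integrand is bounded in absolute value by $\min\{l_i,l_j\}(|s_i|+|s_j|)$. Dominated convergence, after translation, has three consequences. First, \eqref{eq:pairs} is continuous in the masses as long as they are positive. Second, the terms whose types do not belong to a common cluster vanish as $H\to\infty$. Third, in the remaining terms $p$ may be replaced in the limit by the contribution of that cluster. Substituting $y=kH+\delta^{1/c}t$, we obtain
\begin{equation}\label{eq:limit}
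\lim_{H\to\infty}U'(0)=\delta^{1-\kappa}\,\frac1K\sum_{k=1}^KF(X_k).
\end{equation}

\emph{Step 3: random models in $\mathcal C$.} Under hypothesis $\iota\in\{0,1\}$, draw the $X_k$ independently from $\mu_\iota$. Divide $[0,1]$ into $N$ equal cells. Given $X$, assign a type to each cell independently, with the probabilities in the table. This defines the step functions $f_0,f_1,\sigma$.

For each $M$, the vector $X$ has finitely many possible values. We can thus choose first $H$ and then $N$ so large that two properties hold with probability $1-o(1)$ as $M\to\infty$. The realized mass of every type is within a factor of two of its table value, and $U'(0)$ differs from the right side of \eqref{eq:limit} by $o(\delta^{1-\kappa})$. By the law of large numbers for the $X_k$, with probability $1-o(1)$,
\begin{equation}\label{eq:sep}
|U'(0)-\delta^{1-\kappa}\mu_\iota F|<d_\ell\,\delta^{1-\kappa}/4 .
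\end{equation}

We check that the model lies in $\mathcal C$ when the masses are within this factor. The clusters have total mass at most $2\delta$. Hence $\|v\|_a\le2^{1/a}$ and $\|s\|_c\le3^{1/c}\|\psi(\epsilon)\|_c$. As $u=-vs$, we get $L\le2\sqrt3\,\|\psi(\epsilon)\|_c$. Moreover, $W$ is at most the reciprocal of the realized mass of the type of $\theta$. So $W\le4$ on type $0$, and $W\le8K/\delta\le16T$ on the clusters. For $4\le t<16T$ this gives $\PP(W>t)\le2T^{-\alpha}\le32t^{-\alpha}$. For all other $t$, the bound $32t^{-\alpha}$ is immediate.

\emph{Step 4: indistinguishability.} We may tell the algorithm the partition and reveal the type of each cell that it queries. We may also assume that it queries exactly $M$ distinct cells. Given $X$ and the algorithm's random seed, the answers are then independent draws from the table, regardless of how the cells are chosen.

Consider a sequence of answers that visits each cluster fewer than $\ell$ times. Its probability given $X$ is a product over $k$ of polynomials in $X_k$ of degree less than $\ell$. It therefore has the same probability under both hypotheses. Under either hypothesis, all other sequences have total probability at most
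\[
K\binom M\ell\Big(\frac\delta K\Big)^\ell\le2T\Big(\frac MT\Big)^\ell=2M^{1+\eta-\eta\ell}\to0 .
\]
So the two laws of the output have total variation distance $o(1)$, uniformly over algorithms.

Suppose that the error were less than $d_\ell\delta^{1-\kappa}/4$ with probability at least $2/3$ on every model in $\mathcal C$. By \eqref{eq:sep}, choosing the nearer of the two values $\delta^{1-\kappa}\mu_\iota F$ would identify each hypothesis with probability at least $2/3-o(1)$. This contradicts the total variation bound. Since $\gamma<1$, we have $d_\ell\delta^{1-\kappa}/4=d_\ell M^{-\gamma-\gamma\eta}/4\ge M^{-\gamma-\eta}$ for large $M$.

\emph{Step 5: the exponent $1/2$.} Use the same construction with $K=1$ and $\delta=1/2$. With high probability $W\le16$, and the model again lies in $\mathcal C$. By strict concavity, there is $x\in(1/4,3/4)$ with $F'(x)\ne0$. Let the two hypotheses be $X_1=x$ and $X_1=x+h$, where $h=M^{-(1+\eta)/2}$. For sufficiently large $H$ and $N$, the gradients concentrate at two values whose distance is of order $h$. The Kullback--Leibler divergence between the laws of the answers is $O(Mh^2)=o(1)$. Pinsker's inequality and the testing argument of Step 4 give the lower bound $M^{-1/2-\eta}$.

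\emph{Step 6: unbiased estimators.} Suppose an unbiased estimator has variance at most $C_1$ and expected cost at most $C_2$ throughout $\mathcal C$. Average $\lfloor M/(10C_2)\rfloor$ independent copies, and abort if more than $M$ simulations are needed. By the inequalities of Markov and Chebyshev, the error is $O(M^{-1/2})$ with probability at least $4/5$, uniformly on $\mathcal C$. If $\gamma<1/2$, this contradicts the first assertion with $\eta<1/2-\gamma$.
\end{proof}

\subsection{Gaussian Noise}
\begin{proof}[Proof of Corollary~\ref{cor}]
Let $0<\alpha<m/(m+n)$. The likelihood is bounded, so $\E W^\alpha\le(\sup l)^\alpha\int p^{1-\alpha}dy$. By H\"older's inequality,
\[
\int p^{1-\alpha}dy\le\big(\E(1+|Y|)^m\big)^{1-\alpha}\Big(\int(1+|y|)^{-m(1-\alpha)/\alpha}dy\Big)^\alpha<\infty .
\]
Hence $U<\infty$ and \eqref{eq:tail} holds. Since $m>n$, we can take $\alpha>1/2$ and apply Theorem~\ref{thm:value}(4).

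For the gradient, $v=\partial_\lambda f$, $s=-\epsilon/\sigma$ and $u=v^\top\epsilon/\sigma$. Both $l$ and $\nabla_yl$ are bounded, and $|\nabla_\lambda l|$ is at most a constant times $|\partial_\lambda f|$. Thus Assumption~\ref{ass} holds for every sufficiently large finite $c$. Taking $c$ large and $\alpha$ close to $m/(m+n)$ gives $\alpha(1-1/a-1/c)>1/2$.
\end{proof}

\end{document}
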